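\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Coded Caching Schemes with Fixed Subpacketization: Nearly Tight Bounds for Many Users under Identical Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a coded caching scheme with subpacketization $F$, each file is split into $F$ packets and each of the $K$ users stores $Z$ packets per file. Cheng, Yan, Tang and Jiang showed that the coded caching gain of a placement delivery array (PDA) is at most $Z+1$ however large $K$ is, and that this value is attained. We ask how large the gain can be when arbitrary coding is allowed. We assume that each user applies one caching function to every file, that decoding succeeds for every library, that there are at least $K$ files, and that $1\le Z<F$.

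For linear schemes the gain is at most $Z(F-Z)+1$, and it can approach $Z(F-Z)$ as $K$ and the field grow. For arbitrary schemes with one-bit packets, the optimal number of broadcast bits per user lies between $2^{-Z-1}$ and $512Z^32^{-Z}$ as $K\to\infty$ with $F$ and $Z$ fixed. Neither bound depends on $F$. So the largest gain is $(F-Z)2^Z$ up to a factor $O(Z^3)$, and one cached bit per file already reduces the broadcast from $F$ bits per user to a constant. This scheme needs $K$ doubly exponential in $F$. When the memory ratio is bounded below and $F$ is large, a second scheme sends at most $2^{-(1-\varepsilon)Z}$ bits per user, for any fixed $\varepsilon>0$, and needs only $2^{O(F)}$ users.
\end{abstract}

\begin{IEEEkeywords}
Coded caching, rate, subpacketization, placement delivery array, coded placement, nonlinear code, lower bound.
\end{IEEEkeywords}

\section{Introduction}

In a $(K,M,N)$ caching system, a server with $N$ files serves $K$ users over a shared link, and each user can store the equivalent of $M$ files. The caches are filled before the requests are known. Each user then requests a file, and the server answers with a single broadcast. The worst-case length of this broadcast, measured in files, is the rate $R$. Maddah-Ali and Niesen \cite{MN} showed that coding divides the uncoded rate $K(1-M/N)$ by $1+KM/N$. The ratio $K(1-M/N)/R$ is called the gain of a scheme.

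The scheme in \cite{MN} splits each file into $F=\binom{K}{KM/N}$ packets, which is too many when $K$ is large. Shanmugam et al.\ \cite{SJTLD} began the study of what a smaller $F$ permits. Yan et al.\ \cite{YCTC} introduced the placement delivery array (PDA), which describes schemes that cache uncoded packets and deliver XORs. Further PDAs came from hypergraphs \cite{SZG} and Ruzsa--Szemer\'edi graphs \cite{STD}. Writing $Z=FM/N$, Cheng, Yan, Tang and Jiang \cite{CYTJ} proved that every PDA satisfies
\begin{equation}\label{eq-pda}
R\ge\frac{K(1-M/N)}{Z+1},
\end{equation}
and they constructed a Pareto-optimal PDA that attains equality. This settles, for PDAs, the tradeoff between $R$ and $F$ when the users are numerous.

One would like to know the same tradeoff for all schemes. Cheng et al.\ \cite{CHWW} recently named the minimum rate at a fixed subpacketization as a fundamental open problem, and gave bounds for uncoded placement with one-shot delivery. Linear schemes with coded placement were formalized in \cite{CLTW}, where they lower the exponent of $F$ in the scheme of \cite{YCTC}. In index coding, nonlinear codes can be far shorter than scalar linear ones \cite{LS}. These works do not say what replaces $Z+1$ in \eqref{eq-pda} once the placement may be coded.

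In this paper we answer this question up to small factors. We keep the assumptions of \cite{CYTJ} that each user treats all files in the same way and that decoding never fails, and we take $N\ge K$. Table~\ref{tab} lists the results. For linear schemes the largest gain is determined up to an additive $1$. Our main result, Theorem~\ref{th-main}, concerns arbitrary schemes on files of $F$ bits. It says that with enough users the optimal broadcast has $K2^{-Z}$ bits up to a factor $O(Z^3)$, \emph{whatever the length of the files}. Theorem~\ref{th-log} shows that at a fixed memory ratio the gain $2^{(1-\varepsilon)Z}$ is reached with $F$ as large as a constant times $\log K$. So logarithmic subpacketization gives a gain polynomial in $K$, which is impossible for linear schemes.

\begin{table}[h]
\centering
\caption{Supremum of the gain over $K$, with identical placement, zero error and $N\ge K$}\label{tab}
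\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
Schemes & At least & At most & Reference\\ \hline
PDAs & $Z+1$ & $Z+1$ & \cite{CYTJ}\\ \hline
Linear, supremum over finite fields & $Z(F-Z)$ & $Z(F-Z)+1$ & Theorems \ref{th-lb-lin}, \ref{th-lin}\\ \hline
Arbitrary, one-bit packets & $(F-Z)2^Z/(512Z^3)$ & $(F-Z)2^{Z+1}$ & Theorems \ref{th-lb-bin}, \ref{th-main}\\ \hline
\end{tabular}
\end{table}

Several tools come from elsewhere. Decoding from derivatives of an interpolating polynomial was used in private information retrieval by Woodruff and Yekhanin \cite{WY}. Compression by linear syndromes goes back to Wyner \cite{Wy} and to K\"orner and Marton \cite{KM}. Theorem~\ref{th-lb-bin} is a clique bound in a confusion graph, as in \cite{AHLSW}. Our second nonlinear scheme uses universal hashing \cite{CW} and a construction of Alon, Moitra and Sudakov \cite{AMS}, which \cite{STD} brought to coded caching.

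Section~\ref{sec-pre} gives the model and the tools. Section~\ref{sec-lb} proves two lower bounds. Sections~\ref{sec-lin} and~\ref{sec-non} construct the linear and the nonlinear schemes. Section~\ref{sec-comp} compares the three classes, and Section~\ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}

Logarithms are to base $2$, and $[a,b)=\{a,\ldots,b-1\}$. The parameters $F$ and $Z$ are integers with $1\le Z<F$.

\subsection{Coded caching schemes}

\begin{definition}\label{def-scheme}
Let $\Sigma$ be a finite alphabet of packets, and let each file be a word in $\Sigma^F$. A $(K,F,Z,S)$ \emph{scheme} has two phases.
\begin{itemize}
\item \textbf{Placement phase:} User $k$ has a function $\varphi_k:\Sigma^F\to\Sigma^Z$ and stores its value on each of the $N$ files. We call this \emph{identical placement}.
\item \textbf{Delivery phase:} The requests become known to everyone. The server broadcasts a word in $\Sigma^S$ that depends on the requests and on the files. Each user must recover its requested file, for all requests and all values of the files.
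\end{itemize}
The scheme is \emph{binary} if $\Sigma=\{0,1\}$. It is \emph{linear} if $\Sigma$ is a finite field and the caches and the broadcast are linear in the files.
\end{definition}

Such a scheme has memory ratio $M/N=Z/F$, rate $R=S/F$ and gain $K(F-Z)/S$. A binary scheme can be applied to longer packets one bit position at a time, with the same rate.

We assume $N\ge K$ and write $W_k$ for the file requested by user $k\in[0,K)$. In the lower bounds we take the requests to be distinct and set all other files to zero. The constructions use only $W_0,\ldots,W_{K-1}$ and do not need the requests to be distinct, so they work for every $N$. Let $S^*(K,F,Z)$ be the least $S$ for which a binary $(K,F,Z,S)$ scheme exists.

\subsection{Placement delivery array}

\begin{definition}[\cite{YCTC}]
A $(K,F,S)$ PDA is an $F\times K$ array $\mathbf P=(p_{i,j})$ in which each cell holds a star or one of $S$ symbols, such that $p_{i,j'}=p_{i',j}=*$ whenever two different cells $(i,j)$ and $(i',j')$ hold the same symbol. It is a $(K,F,Z,S)$ PDA if every column has $Z$ stars.
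\end{definition}

A $(K,F,Z,S)$ PDA gives a $(K,F,Z,S)$ scheme over every finite field. User $j$ caches the packets whose rows have a star in column $j$. For each symbol, the server sends the sum of the requested packets in the cells that hold it.

\begin{theorem}[{\cite[Secs.~III-B and V-B]{CYTJ}}]\label{th-pda}
Every $(K,F,Z,S)$ PDA has $S\ge K(F-Z)/(Z+1)$. Equality holds for a PDA $\mathbf P_2$ with $K=\binom FZ$ and $S=\binom F{Z+1}$.
\end{theorem}

The columns of $\mathbf P_2$ are the $Z$-subsets $T$ of $[0,F)$. The cell $(i,T)$ holds a star if $i\in T$, and the symbol $T\cup\{i\}$ otherwise.

We also need a PDA with very few stars. The next lemma is a bipartite form of the geometric construction in \cite{AMS}. We include its proof to fix the constants.

\begin{lemma}\label{le-ams}
For integers $C\ge2$ and $\ell\ge1$, there is a $(K_0,C^\ell,S_0)$ PDA with $C^\ell/2\le K_0\le C^\ell$, $S_0\le(18C)^\ell$, and at most $4C^\ell e^{-2\ell/C^4}$ stars in each column.
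\end{lemma}
\begin{proof}
Index rows $x$ and columns $z$ by $[0,C)^\ell$, and let $\lambda$ be the average of $\|x-z\|^2$. Put a star in the cell $(x,z)$ if $|\,\|x-z\|^2-\lambda|>\ell$. By Hoeffding's inequality, the fraction of stars is at most $2e^{-2\ell/C^4}$.

The number of $v\in\mathbb Z^\ell$ with $\|v\|^2\le2\ell$ is at most $2^{2\ell}(\sum_{j\in\mathbb Z}2^{-j^2})^\ell\le9^\ell$. So we can color the rows greedily with $9^\ell$ colors, such that different rows of the same color have squared distance greater than $2\ell$. Give each remaining cell $(x,z)$ the symbol $(x+z,\text{color of }x)$. If different cells $(x,z)$ and $(x',z')$ have the same symbol, then $x\ne x'$ and $x-z'=x'-z$. The parallelogram law gives
\[
\|x-z'\|^2=\tfrac12\big(\|x-z\|^2+\|x'-z'\|^2\big)-\|x-x'\|^2<\lambda-\ell .
\]
Hence $(x,z')$ and $(x',z)$ hold stars. By Markov's inequality at least half of the columns satisfy the stated bound on stars. Delete the others.
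\end{proof}

\subsection{Syndromes}

\begin{lemma}[Gilbert--Varshamov]\label{le-gv}
For integers $E\ge1$ and $L\ge2E$, there is a binary matrix $\mathbf H$ with $L$ columns and $2E\lceil\log(eL/2E)\rceil$ rows such that every vector $x$ of weight at most $E$ is determined by $\mathbf Hx$.
\end{lemma}
\begin{proof}
There are fewer than $(eL/2E)^{2E}$ nonzero vectors of weight at most $2E$. By the union bound, a random matrix of the given size has none of them in its kernel with positive probability.
\end{proof}

Both nonlinear schemes rely on the next lemma. A receiver may guess very many bits wrongly, and yet the sketch is not much longer than the part wanted by one receiver.

\begin{lemma}\label{le-guess}
Let $a,T,\nu$ be positive integers with $4\le T\le2^a$. Let $\xi$ be a string with $T$ parts of $\nu$ bits each. Suppose that each of $T$ receivers holds a guess of $\xi$, and that every bit of $\xi$ is guessed wrongly by at most one receiver. A sender who knows $\xi$ and the guesses can form a header of $aT$ bits and a sketch of $4a^2\nu$ bits from which receiver $t$ recovers part $t$, for every $t$. The sketch is a function of the header and $\xi$ alone.
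\end{lemma}
\begin{proof}
Let $I_0=[0,T)$. Let $I_{p+1}$ consist of the receivers in $I_p$ that make more than $2\nu$ errors on the parts indexed by $I_p$. At most $\nu|I_p|$ errors are made on these parts in total. So $|I_{p+1}|<|I_p|/2$ whenever $I_p\ne\emptyset$, and therefore $I_a=\emptyset$. For each $t$, the header gives the index $p\in[0,a)$ with $t\in I_p\setminus I_{p+1}$.

Take $\mathbf H$ from Lemma~\ref{le-gv} with $L=T\nu$ and $E=2\nu$. It has at most $4a\nu$ rows. Let $\xi^{(p)}$ be $\xi$ with the parts outside $I_p$ set to zero. The sketch is $(\mathbf H\xi^{(p)})_{p\in[0,a)}$, padded with zeros if necessary. A receiver in $I_p\setminus I_{p+1}$ knows $\xi^{(p)}$ up to at most $2\nu$ errors. It corrects them using $\mathbf H\xi^{(p)}$, and its own part is contained in $\xi^{(p)}$.
\end{proof}

\section{Lower bounds on $S$}\label{sec-lb}

\subsection{The lower bound for linear schemes}

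\begin{theorem}\label{th-lb-lin}
Every linear $(K,F,Z,S)$ scheme satisfies
\[
S\ge\frac{K(F-Z)}{Z(F-Z)+1}.
\]
\end{theorem}
\begin{proof}
Let $\FF$ be the field and put $r=F-Z$. Write the broadcast as $\sum_jE_jW_j$ with linear maps $E_j:\FF^F\to\FF^S$. Choose an $r$-dimensional subspace $U_k$ of $\ker\varphi_k$. If all $W_j$ lie in $U_k$ and the broadcast is zero, then user $k$ sees what it would see for the zero library, so $W_k=0$. Hence $\sum_jE_jW_j\mapsto W_k$ is a well-defined linear map on $\sum_jE_jU_k$. Extend it to a linear map $D_k:\FF^S\to U_k$. For $\alpha\in\FF^K$ put $E_\alpha=\sum_j\alpha_jE_j$. Then
\begin{equation}\label{eq-scalar}
D_kE_\alpha u=\alpha_ku\qquad\text{for all }u\in U_k .
\end{equation}

For $0\le k\le K$ define
\[
Y_k=\bigcap_{j<k}\ker D_j,\qquad A_k=\{\alpha\in\FF^K:\operatorname{im}E_\alpha\subseteq Y_k\},
\]
where $Y_0=\FF^S$. We have $A_0=\FF^K$, and $A_K=0$ by \eqref{eq-scalar}. Let $s_k=\dim D_kY_k=\dim Y_k-\dim Y_{k+1}$, so that $\sum_ks_k\le S$.

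The linear map $\alpha\mapsto D_kE_\alpha$ on $A_k$ has kernel $A_{k+1}$. Each of its values is a linear map from $\FF^F$ to $D_kY_k$. By \eqref{eq-scalar}, such a value is determined by $\alpha_k$ and by its restriction to a fixed $Z$-dimensional complement of $U_k$. Moreover, $\alpha_k\neq0$ forces $D_kY_k=U_k$, that is, $s_k=r$. Therefore
\[
\dim A_k-\dim A_{k+1}\le Zs_k+s_k/r .
\]
Summing over $k$ gives $K\le(Z+1/r)S$.
\end{proof}

When $Z=F-1$, the PDA $\mathbf P_2$ attains this bound.

\subsection{The lower bound for arbitrary binary schemes}

\begin{theorem}\label{th-lb-bin}
$\displaystyle S^*(K,F,Z)\ge K\,\frac{2^{F-Z}-1}{2^F-1}\ge 2^{-Z-1}K$.
\end{theorem}
\begin{proof}
By convexity, each $\varphi_k$ takes equal values on at least $2^F(2^{F-Z}-1)$ ordered pairs of distinct words. By averaging there is a pair $w\ne w'$ for which the set $J=\{k:\varphi_k(w)=\varphi_k(w')\}$ has at least $K(2^{F-Z}-1)/(2^F-1)$ elements. Let $W_j$ range over $\{w,w'\}$ for $j\in J$, and fix the other files. The cache of each user in $J$ is the same for all these $2^{|J|}$ libraries. Any two of the libraries differ in a file requested by a user in $J$, so they need different broadcasts. Hence $S\ge|J|$.
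\end{proof}

\section{Linear schemes from polynomial interpolation}\label{sec-lin}

Put $r=F-Z$, and write a file as $(y,b)$ with $y\in\FF^Z$ and $b\in\FF^r$. Let $\mathbf X=(X_{i,l})$ be a $Z\times r$ matrix of indeterminates. Polynomials and derivatives are formal, so $X^2\ne X$ even over $\FF_2$.

\begin{lemma}\label{le-interp}
Let $\mathcal L$ be a linear space of polynomials in $\mathbf X$. Let $\mathcal A\subseteq\FF^{Z\times r}$ be a set such that every function $\mathcal A\to\FF$ is the restriction of a member of $\mathcal L$. Then there is a linear scheme with
\[
K=Z|\mathcal A|,\qquad S=\dim\Big(\mathcal L+\sum_{i,l}X_{i,l}\mathcal L\Big).
\]
Its users are the pairs $(\mathbf A,i)\in\mathcal A\times[0,Z)$, and user $(\mathbf A,i)$ caches $y+\mathbf Ab$ for every file $(y,b)$.
\end{lemma}
\begin{proof}
Choose $L_{\mathbf A}\in\mathcal L$ with value $1$ at $\mathbf A$ and value $0$ at the other points of $\mathcal A$. Let $(y_{\mathbf A,i},b_{\mathbf A,i})$ be the file requested by user $(\mathbf A,i)$. The server sends the polynomial
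\[
P(\mathbf X)=\sum_{\mathbf A,i}L_{\mathbf A}(\mathbf X)\,\big(y_{\mathbf A,i}+\mathbf Xb_{\mathbf A,i}\big)_i ,
\]
where $(\cdot)_i$ denotes the $i$-th coordinate. This takes $S$ field elements.

User $(\mathbf A',i')$ has cached all the scalars $(y_{\mathbf A,i}+\mathbf A'b_{\mathbf A,i})_i$. Subtracting the corresponding multiples of the $L_{\mathbf A}$ from $P$, it obtains
\[
\sum_{\mathbf A,i}L_{\mathbf A}(\mathbf X)\,\big((\mathbf X-\mathbf A')b_{\mathbf A,i}\big)_i .
\]
The second factor of each term vanishes at $\mathbf A'$. So the derivative with respect to $X_{i',l}$ at $\mathbf A'$ equals $\sum_{\mathbf A}L_{\mathbf A}(\mathbf A')(b_{\mathbf A,i'})_l=(b_{\mathbf A',i'})_l$. The user thus learns $b_{\mathbf A',i'}$, and then $y_{\mathbf A',i'}$ from its cache.
\end{proof}

\begin{theorem}\label{th-lin}
Let $n=Z(F-Z)$, let $d\ge0$ be an integer, and let $\FF$ be a finite field with more than $d$ elements. There is a linear $\big(Z\binom{n+d}{d},F,Z,\binom{n+d+1}{d+1}\big)$ scheme over $\FF$. Its gain is $n(d+1)/(n+d+1)$, which tends to $Z(F-Z)$ as $d\to\infty$.
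\end{theorem}
\begin{proof}
Let $\mathcal L$ consist of the polynomials of total degree at most $d$. Since $|\FF|>d$, no nonzero member of $\mathcal L$ vanishes on all of $\FF^{Z\times r}$. So the point evaluations span the dual of $\mathcal L$, and we take for $\mathcal A$ a set of $\binom{n+d}d$ points whose evaluations form a basis. Now apply Lemma~\ref{le-interp}.
\end{proof}

\begin{example}\label{ex-lin}
Take $F=5$, $Z=1$ and $d=4$ over $\FF_5$. Theorem~\ref{th-lin} serves $K=70$ users with $S=126$ packets. By Theorem~\ref{th-pda}, every PDA with these $K$, $F$ and $Z$ needs $S\ge140$.
\end{example}

The next section needs a version over $\FF_2$ with one cached bit.

\begin{lemma}\label{le-onebit}
For every $r\ge1$ there are a nonempty set $\mathcal A_r\subseteq\FF_2^r$ and a scheme for files $(y,b)\in\FF_2\times\FF_2^r$ with one user for each $\alpha\in\mathcal A_r$, in which user $\alpha$ caches $y+\langle\alpha,b\rangle$ and $S\le(2\sqrt r+1)|\mathcal A_r|$.
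\end{lemma}
\begin{proof}
Put $d=\lceil\sqrt r\rceil-1$. Let $\mathcal A_r$ be the set of vectors of weight at most $d$, and let $\mathcal L$ be spanned by the multilinear monomials of degree at most $d$. The evaluation matrix is triangular with ones on the diagonal, so Lemma~\ref{le-interp} applies with $Z=1$. The space $\mathcal L+\sum_lX_l\mathcal L$ is spanned by the multilinear monomials of degree at most $d+1$ and by at most $d|\mathcal A_r|$ monomials with one squared variable. Hence
\[
S\le(d+1)|\mathcal A_r|+\binom r{d+1}\le\Big(d+1+\frac r{d+1}\Big)|\mathcal A_r|\le(2\sqrt r+1)|\mathcal A_r|.\qedhere
\]
\end{proof}

\section{Two nonlinear schemes}\label{sec-non}

\subsection{The first scheme: fixed subpacketization}

Let $\Omega=\{0,1\}^F$ be the set of possible \emph{values} of a file. We divide the users into \emph{blocks} of $\nu$ users with equal caches. The number of blocks depends only on $F$ and $Z$, and $\nu$ is a multiple of a suitable integer that depends only on $F$. The server may send \emph{headers} whose length does not depend on $\nu$. The \emph{cost} of a step is the number of other bits that it sends, divided by the number of users.

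The scheme has two parts. The first uses one cached bit to leave each user with a short list of candidates. Its idea is to represent a file by a unit vector in $\FF_2^\Omega$. Every Boolean function of the file then becomes linear, and the coordinates that belong to rare values become compressible.

\begin{lemma}\label{le-list}
Suppose that there is one block for each function $\chi:\Omega\to\FF_2$, and that its users cache the value of $\chi$ on every file. At cost at most $190Z2^{-Z}$, the server can announce a list of at most $4^Z$ values for each block, such that each user either recovers its file or knows that its file is on the list of its block.
\end{lemma}
\begin{proof}
For each block, rank the values $w\in\Omega$ by decreasing number of users $j$ in the block with $W_j=w$, starting from rank $1$. The rankings are sent as a header. Let $x_w\in\FF_2^\nu$ be the indicator vector of those users. If $w$ has rank greater than $s$, then $x_w$ has weight at most $\nu/s$.

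Say that \emph{stage $s$ is reached} if every user knows the vectors $x_w$ of its own block for all $w$ of rank greater than $s$. Stage $2^F$ is reached at the start. It suffices to reach stage $\min\{2^F,4^Z\}$, with the remaining values as the list. We show how to pass from stage $2s$ to stage $s$, where $s=2^i$ and $2Z\le i<F$.

Take $\mathbf H$ from Lemma~\ref{le-gv} with $L=\nu$ and $E=\nu/s$. It has $\nu'=2(i+1)\nu/s$ rows. For each block, define $\nu'$ \emph{virtual files}
\[
V_t=\sum_{j}H_{t,j}\,\mathbf e_{W_j}\in\FF_2^\Omega,\qquad t\in[0,\nu'),
\]
where $j$ runs over the block and $\mathbf e_w$ is the unit vector at $w$. They have two properties. First, the coordinates at $w$ of $V_0,\ldots,V_{\nu'-1}$ form the vector $\mathbf Hx_w$. So stage $s$ is reached once every user knows the virtual files of its block. Second, a user who caches $\chi$ can compute $\langle\chi,V_t\rangle=\sum_jH_{t,j}\chi(W_j)$ for every virtual file of every block.

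Let $\mathbf B$ be a binary matrix with $4s$ rows and with columns indexed by $\Omega$. We claim that the server can deliver $\mathbf BV$ to the block of $V$, for all virtual files $V$, using at most $4\sqrt s+1$ bits per virtual file. Fix $\chi_0\in\FF_2^\Omega$ and associate with $V$ the pair $(y,b)=(\langle\chi_0,V\rangle,\mathbf BV)$. For $\alpha\in\mathcal A_{4s}$, the users of block $\chi_0+\mathbf B^{\mathsf T}\alpha$ know $y+\langle\alpha,b\rangle$ for every $V$. So this block can play the role of user $\alpha$ in Lemma~\ref{le-onebit}, and request one of its virtual files. Run that scheme once for each $\chi_0$. Every block then plays every role exactly once, so $|\mathcal A_{4s}|$ of its virtual files are served. We choose $\nu$ so that $|\mathcal A_{4s}|$ divides $\nu'$, and repeat. This proves the claim.

At stage $2s$ a user already knows all coordinates of its virtual files except the $2s$ at the values of rank at most $2s$. Call a block \emph{bad} if the corresponding $2s$ columns of $\mathbf B$ are linearly dependent. In any other block, $\mathbf BV$ determines the missing coordinates. For a uniformly random $\mathbf B$, each block is bad with probability at most $2^{-2s}$. The server picks a $\mathbf B$ for which the fraction of bad blocks is at most $2^{-2s}$, and sends it as a header. For the bad blocks, which everyone can identify, it sends the missing coordinates uncoded. This adds at most $2s2^{-2s}\le1$ bit per virtual file on average.

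Since $s\ge4$, the passage to stage $s$ has cost at most
\[
\frac{\nu'}{\nu}\,(4\sqrt s+2)\le10(i+1)2^{-i/2}.
\]
The total cost is at most $10\cdot2^{-Z}\sum_{j\ge0}(2Z+1+j)2^{-j/2}\le10(7Z+12)2^{-Z}\le190Z2^{-Z}$.
\end{proof}

The second part uses the remaining cached bits to tell every user one bit about its file. The server may choose this bit after it has seen the requests.

\begin{lemma}\label{le-bit}
Let $a\ge2$ and $\Gamma=\FF_2^a$. Suppose that there is one block for each pair $(h,u)$ with $h:\Omega\to\Gamma$ and $u\in\Gamma\setminus\{0\}$, and that its users cache the value of $h$ on every file. For any publicly known function $\beta:\Omega\to\{0,1\}$, the server can deliver $\beta(W_k)$ to every user $k$ at cost $16a^2/(2^a-1)$.
\end{lemma}
\begin{proof}
For a two-element set $\sigma\subset\Gamma$, let $u_\sigma$ be the sum of its elements, and fix one element $i_\sigma\in\sigma$. For $f:\Omega\to\Gamma$ define
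\[
f^\sigma(w)=\begin{cases}f(w)+u_\sigma&\text{if }f(w)\in\sigma\text{ and }\beta(w)=1,\\ f(w)&\text{otherwise.}\end{cases}
\]
This exchanges the two elements of $\sigma$ on $\beta^{-1}(1)$, so $(f^\sigma)^\sigma=f$.

For each $f$ we apply Lemma~\ref{le-guess} once, with one receiver for each $\sigma$. Receiver $\sigma$ is the block $(f^\sigma,u_\sigma)$. (One block may play several receivers.) Part $\sigma$ of $\xi$ has one bit for each user $k$ of this block, and the bit is $1$ exactly when $f(W_k)=i_\sigma$.

Receiver $\sigma'$ has cached $f^{\sigma'}(W_k)$ for every $k$. So it knows $f(W_k)$ up to the identification of the two elements of $\sigma'$. It guesses that the bit of user $k$ in part $\sigma$ is $1$ exactly when $f(W_k)$ and $i_\sigma$ agree after this identification. The guess is wrong only if $\sigma'=\{f(W_k),i_\sigma\}$. Hence each bit is guessed wrongly by at most one receiver. The number of receivers is $\binom{2^a}2$, which lies between $6$ and $2^{2a}$, so the sketch has $16a^2\nu$ bits. There are $(2^a-1)\nu$ users for each function $f$, which gives the stated cost.

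Now let user $k$ belong to block $(h,u)$. It sets $\sigma=\{h(W_k),h(W_k)+u\}$ and $f=h^\sigma$. Its block is receiver $\sigma$ in the application for $f$, so it learns whether $f(W_k)=i_\sigma$. Since $f(W_k)\in\sigma$, it learns $f(W_k)$. Finally, $\beta(W_k)=1$ if and only if $f(W_k)\ne h(W_k)$.
\end{proof}

Applying Lemma~\ref{le-bit} to each of the $F$ bits of a file already gives a gain of order $2^Z/Z^2$ when $Z\le F/2$. Lemma~\ref{le-list} replaces these $F$ applications by $O(Z)$.

\begin{theorem}\label{th-main}
For all $1\le Z<F$ there is a constant $c_{F,Z}$ such that, for every $K$,
\[
2^{-Z-1}K\ \le\ S^*(K,F,Z)\ \le\ 512\,Z^3\,2^{-Z}K+c_{F,Z}.
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th-lb-bin}. For the upper bound, we may add dummy users, whose number is bounded in terms of $F$ and $Z$, so that all blocks have the same admissible size $\nu$. The dummy users and the headers are accounted for in $c_{F,Z}$. The headers determine the length of each portion of the broadcast, and we pad the whole to a fixed length. It remains to bound the cost.

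If $Z\le2$, apply Lemma~\ref{le-list}. Then send $2Z$ bits for each user, giving the position of its file on the list if it is there. The cost is at most $190Z2^{-Z}+2Z\le198Z2^{-Z}$.

Let $Z\ge3$ and $a=Z-1$. Take one block for each triple $(\chi,h,u)$, with $\chi$ as in Lemma~\ref{le-list} and $(h,u)$ as in Lemma~\ref{le-bit}. Its users cache the $Z$ bits $(\chi(W),h(W))$ for every file $W$. The delivery has three steps.
\begin{enumerate}
\item For each fixed $(h,u)$, apply Lemma~\ref{le-list}. The cost is at most $190Z2^{-Z}$.
\item A uniformly random map $\Omega\to\{0,1\}^{5Z}$ fails to be injective on a given list with probability at most $\binom{4^Z}{2}2^{-5Z}\le2^{-Z}$. The server picks a map that fails for at most a fraction $2^{-Z}$ of the blocks, and sends it as a header. For each fixed $\chi$, it applies Lemma~\ref{le-bit} to the $5Z$ coordinates of this map. The cost is $80Z(Z-1)^2/(2^{Z-1}-1)\le320Z^32^{-Z}$.
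\item In the blocks where the map fails, send each user its position on the list as above. The cost is at most $2Z2^{-Z}$.
\end{enumerate}
Every user now knows its file, and the total cost is at most $512Z^32^{-Z}$.
\end{proof}

\begin{remark}\label{re-model}
The lower bound needs the restrictions of Definition~\ref{def-scheme}, as the following observations show.
\begin{enumerate}
\item If the caches may mix $L$ files, we can treat them as one file of $LF$ bits. Theorem~\ref{th-main} then gives cost $512(LZ)^32^{-LZ}$, which tends to $0$ as $L$ grows. So $F$ has to count everything that is coded jointly in the placement.
\item Suppose that the requested files are distinct and uniformly random, and that an error probability tending to $0$ is allowed. As $\nu\to\infty$, all vectors $x_w$ in the proof of Lemma~\ref{le-list} have weight at most $2^{1-F}\nu$ with probability tending to $1$. One step of that proof, with $E=2^{1-F}\nu$ and with the identity matrix as $\mathbf B$, then delivers all files at cost $O(F2^{-F/2})$, already for $Z=1$.
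\end{enumerate}
On the other hand, it does not help to use different caching functions for different files when $N$ is large enough in terms of $K$, $F$ and $Z$. By the pigeonhole principle, some $K$ files are then treated identically by each user, and Theorem~\ref{th-lb-bin} applies to them.
\end{remark}

\subsection{The second scheme: logarithmic subpacketization}

The first scheme uses all caching functions, so it needs $K$ doubly exponential in $F$. We now use far fewer. The idea is to index the rows of a PDA by the \emph{values} of a hash of the file, instead of by its packets. The PDA may then have exponentially many rows.

\begin{lemma}\label{le-lift}
Let $a\ge2$, $1\le t\le a$ and $r\ge1$ be integers, and put $m=2^a$ and $q=2^t$. Suppose that there is a $(K_0,mq,S_0)$ PDA with at most $m$ stars in each column. If $F\le a+rt$, $Z\ge a+r+1$ and $K\ge K_0m^{2r+2}$, then
\[
S^*(K,F,Z)\le\frac{3rK}{m}\Big(\frac{4a^2S_0}{K_0}+a\Big).
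\]
\end{lemma}
\begin{proof}
Fix $B\subseteq\FF_m$ with $|B|=q$, and index the rows of the PDA by $\FF_m\times B$. Encode each file injectively as $W=(y,b_1,\ldots,b_r)\in\FF_m\times B^r$.

\emph{Placement.} A \emph{label} consists of a column $\tau$ and $r$ affine maps $\lambda_i(b)=u_ib+v_i$ on $\FF_m$. There are $\Lambda=K_0m^{2r}$ labels. For a given label put
\[
h(W)=y+\sum_{i=1}^r\lambda_i(b_i),\qquad x_i(W)=\big(h(W)-\lambda_i(b_i),\,b_i\big).
\]
Note that $x_i(W)$ is a row, and that it does not depend on $\lambda_i$ or $\tau$. A user with this label stores $h(W)$. For each $i$ it also stores $b_i$ if the cell $(x_i(W),\tau)$ holds a star, and a blank otherwise.

The stored record takes at most $\sum_{\eta\in\FF_m}\prod_i(1+n_i(\eta))$ values, where $n_i(\eta)$ counts the $b\in B$ such that row $(\eta-\lambda_i(b),b)$ has a star in column $\tau$. For fixed $\tau$ and $\eta$ and uniformly random $\lambda_1,\ldots,\lambda_r$, the numbers $n_i(\eta)$ are independent with mean at most $1$. So for at least half of the labels the record takes at most $m2^{r+1}\le2^Z$ values, and fits in $Z$ bits. Distribute the users among these labels, with at most $n=\lceil2K/\Lambda\rceil$ users per label. Add dummy users, who have a fixed known value in place of a requested file, until each of the $\Lambda$ labels has $n$ users. Then $n\Lambda\le3K$ and $n\ge m^2\ge mq$.

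\emph{Delivery.} In round $i$ every user learns the coordinate $b_i$ of its file. After $r$ rounds it obtains $y$ from $h$. In round $i$ we treat separately each group of users with the same maps $(\lambda_l)_{l\ne i}$. Within a group, $x=x_i$ is a common function. Let block $(\tau,u)$ consist of the $\nu=mn$ users of the group with column $\tau$ and $u_i=u$. Put $\pi_u(\eta,b)=\eta+ub$. For every file $W$, a real user of this block knows
\begin{enumerate}
\item[(a)] the value $\pi_u(x(W))=h(W)-v_i$, and
\item[(b)] whether $x(W)=\rho$, for each row $\rho$ with a star in column $\tau$.
\end{enumerate}

For each cell $(\rho,\tau)$ without a star, apply Lemma~\ref{le-guess} to the $m$ blocks $(\tau,u)$, $u\in\FF_m$. The string $\xi$ has one bit for each user $k$ of these blocks, and the bit is $1$ exactly when $x(W_k)=\rho$. Using (a), receiver $u$ guesses $1$ exactly when $\pi_u(x(W_k))=\pi_u(\rho)$. Two different rows have the same image under $\pi_u$ for at most one $u$, so the hypothesis of the lemma holds. Let $Y_{\rho,\tau}$ be the resulting sketch, which has $4a^2\nu$ bits.

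The server sends all the headers. For each symbol of the PDA it also sends the XOR of the sketches of the cells that hold the symbol. Consider a real user with column $\tau$, and a cell $(\rho,\tau)$ without a star. If another cell $(\rho',\tau')$ holds the same symbol, then $(\rho',\tau)$ holds a star. By (b) the user knows the string $\xi$ of the cell $(\rho',\tau')$, so it can compute $Y_{\rho',\tau'}$ from the header. It therefore obtains $Y_{\rho,\tau}$, and learns whether its file has $x(W)=\rho$. Together with (b), this determines $x(W)$ and hence $b_i$.

A group has $K_0m\nu$ users. It receives $4a^2\nu S_0$ bits of XORs and at most $K_0mq\cdot am\le aK_0\nu$ bits of headers. Summing over the groups and the $r$ rounds gives the bound.
\end{proof}

\begin{theorem}\label{th-log}
For all $\mu,\varepsilon\in(0,1)$ there are constants $\kappa$ and $F_0$ such that, whenever $F\ge F_0$, $\mu F\le Z<F$ and $K\ge2^{\kappa F}$,
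\[
2^{-Z-1}K\ \le\ S^*(K,F,Z)\ \le\ 2^{-(1-\varepsilon)Z}K .
\]
\end{theorem}
\begin{proof}
Only the upper bound is needed. Fix the constants
\[
\gamma=\lceil10/\varepsilon\rceil,\qquad C=2^\gamma,\qquad\delta=\frac1{\gamma C^4},\qquad r=\Big\lceil\frac2{\delta\mu}\Big\rceil,\qquad\kappa=2r+5 .
\]
Put $a=Z-r-1$, $t=\lfloor\delta Z\rfloor$, $m=2^a$, $q=2^t$ and $\ell=\lceil(a+t)/\gamma\rceil$. For large $F$ we have $2\le t\le a$, $rt\ge F$ and $\ell\ge Z/\gamma$. Also $mq\le C^\ell\le Cmq$.

Take the PDA of Lemma~\ref{le-ams} and keep $mq$ of its rows. For large $F$, the number of stars in a column is at most
\[
4Cmq\,e^{-2\ell/C^4}\le4Cm\,2^{\delta Z}e^{-2\delta Z}\le m .
\]
Moreover $K_0m^{2r+2}\le Cm^{2r+4}\le2^{\kappa F}$. Since $\ell\le(1+\delta)Z/\gamma+1$ and $(1+\delta)\log18\le5$, we have
\[
S_0/K_0\le2\cdot18^\ell\le36\cdot2^{5Z/\gamma}\le36\cdot2^{\varepsilon Z/2}.
\]
Lemma~\ref{le-lift} now gives $S^*(K,F,Z)=O\big(Z^22^{-(1-\varepsilon/2)Z}K\big)$, with a constant that depends only on $\mu$ and $\varepsilon$. This is at most $2^{-(1-\varepsilon)Z}K$ for large $F$.
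\end{proof}

\section{Comparison with previously known schemes}\label{sec-comp}

\subsection{Comparison 1: fixed subpacketization}

Fix $F$ and $Z$, and let $K\to\infty$. Among PDAs it is asymptotically optimal to split the users into groups and serve each group by $\mathbf P_2$. The number of packets sent per user is then $(F-Z)/(Z+1)$, which grows linearly with $F$. For linear schemes over large fields, Theorems~\ref{th-lb-lin} and~\ref{th-lin} put the infimum of this number between $1/(Z+\frac1{F-Z})$ and $1/Z$. For binary schemes, Theorem~\ref{th-main} puts it between $2^{-Z-1}$ and $512Z^32^{-Z}$. So linear coding removes the dependence on $F$, and nonlinear coding also makes the dependence on $Z$ exponential.

These improvements may need many more than $\binom FZ$ users. We do not claim to improve on $\mathbf P_2$ at $K=\binom FZ$ itself.

\subsection{Comparison 2: fixed memory ratio}

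\begin{corollary}\label{cor}
Fix a rational memory ratio $\mu=Z/F\in(0,1)$.
\begin{enumerate}
\item If $F\to\infty$ and $F=o(\log K)$, the minimum rate of a binary scheme is $K2^{-(1+o(1))Z}$.
\item For every sufficiently small fixed $\theta>0$, the least $F$ for which a binary scheme has rate at most $K^{1-\theta}$ is $\Theta(\log K)$. A linear scheme of this rate needs $F=\Omega(K^{\theta/2})$, and a PDA needs $F=\Omega(K^\theta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{th-log}, since $\varepsilon$ is arbitrary and $F=2^{o(Z)}$. For the second, Theorem~\ref{th-lb-bin} gives $F2^{Z+1}\ge K^\theta$, so $F=\Omega(\log K)$. Conversely, apply Theorem~\ref{th-log} with $\varepsilon=1/2$ and the largest $F\le(\log K)/\kappa$ for which $\mu F$ is an integer. The rate is at most $K^{1-\mu/(4\kappa)}$ for large $K$. Finally, rate at most $K^{1-\theta}$ means gain at least $(1-\mu)K^\theta$. So the last two bounds follow from Theorems~\ref{th-lb-lin} and~\ref{th-pda}.
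\end{proof}

The exponent $\theta$ given by this proof is very small. So the corollary does not supersede the PDAs of \cite{STD}, which reach rate $K^\varepsilon$ with $F$ linear in $K$. It concerns an exponentially smaller range of $F$.

\section{Conclusion}\label{sec-con}

We studied the tradeoff between rate and subpacketization for many users, under identical placement and zero-error decoding with $N\ge K$. The largest gain is $Z+1$ for PDAs \cite{CYTJ}. We showed that it is $Z(F-Z)$ up to an additive $1$ for linear schemes over large fields, and $(F-Z)2^Z$ up to a factor $O(Z^3)$ for arbitrary binary schemes. At a fixed memory ratio, the exponent of the latter is already correct when $F\to\infty$ and $F=o(\log K)$.

Several questions remain open. We do not know whether the factor $Z^3$ can be removed, or whether the additive $1$ is needed when $Z\le F-2$. Our nonlinear schemes have large constants, and we have not tried to make their decoding efficient. It would be most interesting to know how few users suffice for the gain $2^{(1-o(1))Z}$, and whether rate $K^\varepsilon$ is possible with $F=O(\log K)$ under identical placement.

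\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{SJTLD} K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis, ``Finite-length analysis of caching-aided coded multicasting,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 10, 2016.
\bibitem{YCTC} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 9, 2017.
\bibitem{SZG} C. Shangguan, Y. Zhang, and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 8, 2018.
\bibitem{STD} K. Shanmugam, A. M. Tulino, and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa-Szem\'eredi graphs,'' arXiv:1701.07115, 2017.
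\bibitem{CYTJ} M. Cheng, Q. Yan, X. Tang, and J. Jiang, ``Coded caching schemes with low rate and subpacketizations,'' arXiv:1703.01548, 2017.
\bibitem{CHWW} M. Cheng, Y. Huang, Y. Wu, and J. Wang, ``Fundamental limits of coded caching with fixed subpacketization,'' arXiv:2510.22145, 2025.
\bibitem{CLTW} M. Cheng, J. Li, X. Tang, and R. Wei, ``Linear coded caching scheme for centralized networks,'' arXiv:1810.06017, 2018.
\bibitem{LS} E. Lubetzky and U. Stav, ``Non-linear index coding outperforming the linear optimum,'' arXiv:0806.1919, 2008.
\bibitem{WY} D. Woodruff and S. Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, vol. 37, no. 4, 2007.
\bibitem{Wy} A. D. Wyner, ``Recent results in the Shannon theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 1, 1974.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
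\bibitem{AHLSW} N. Alon, A. Hasidim, E. Lubetzky, U. Stav, and A. Weinstein, ``Broadcasting with side information,'' arXiv:0806.3246, 2008.
\bibitem{CW} J. L. Carter and M. N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol. 18, no. 2, 1979.
\bibitem{AMS} N. Alon, A. Moitra, and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' \emph{J. Eur. Math. Soc.}, vol. 15, no. 5, 2013.
\end{thebibliography}
\end{document}
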